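# A Short Proof of Jointly Sparse Recovery with Prior Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—Weighted $\ell_{2,1}$ minimization recovers jointly sparse signals from multiple measurement vectors by placing small weights on an estimate of their common support. Durgin et al. stated an error bound for this method for weights in $[0,1]$, bounded noise, and a measurement matrix satisfying a restricted isometry condition. We give a short, self-contained proof of their theorem, with its misprints corrected. The proof replaces the usual sorting and block decomposition of the error with one variance computation, in the manner of Maurey's empirical method. It gives constants no larger than the original ones and makes two of the hypotheses unnecessary. Two examples show that the substantive misprints do have to be corrected.**

## I. Introduction

In video recovery, hyperspectral imaging, and related applications, one observes several signals $\boldsymbol{x}_1,\dots,\boldsymbol{x}_T\in\mathbb{R}^N$ through the same matrix $\boldsymbol{A}\in\mathbb{R}^{M\times N}$:

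$$\boldsymbol{y}_t=\boldsymbol{A}\boldsymbol{x}_t+\boldsymbol{z}_t,\qquad t=1,\dots,T. \tag{I.1}$$

This is the *multiple measurement vector* (MMV) problem. The signals are often concentrated on one small set of coordinates, and *prior information* about that set may be available. Weighted $\ell_{2,1}$ minimization takes advantage of both facts. Durgin, Grotheer, Huang, Li, Ma, Needell, and Qin [1, Theorem 4.1] bound its error under the restricted isometry property (RIP), allowing any number of distinct weights in $[0,1]$.

In this work, we derive that bound from two inequalities for the error matrix. The first bounds the whole error in terms of the noise and the $\ell_{2,1}$ mass of the error off the support. It comes from applying the RIP to a random row sparse matrix whose mean is the error. The second bounds this mass in terms of the whole error, and it comes from optimality. Substituting one into the other proves the theorem. The only tools are the triangle, Cauchy–Schwarz, and Jensen inequalities and the formula for the variance of an average.

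Section II reviews the existing proofs and the sources of the ideas used here. Section III fixes the model and notation. Section IV states and proves the theorem and lists the misprints in [1]. Section V gives the two examples, and Section VI concludes.

## II. Previous Work

No proof is printed in [1]. The theorem is presented there as the MMV extension of a result of Needell, Saab, and Woolf [2, Theorem 2] for $T=1$, which builds on [3, 4]. The proof in [2] first obtains a cone constraint through a long rearrangement of sums over the support estimates. It then sorts the error off the support, cuts it into blocks, bounds the tail blocks, bounds the head using the RIP, and recombines the two bounds. Chen and Ge [5] treat block sparse signals with several weights. They use a similar cone constraint, followed by thresholding and a convex decomposition lemma. Their RIP condition and constants differ from those in [1], and we do not reprove their result.

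The sampling idea we use is Maurey's empirical method [6]. Oliveira [7, Lemma 5.1] and Lecué and Mendelson [8, Lemma 2.7] use it to transfer a lower bound for a quadratic form from sparse vectors to all vectors. The latter also deduce exact recovery by unweighted $\ell_1$ minimization from such a lower bound and a bound on the column norms [8, Theorem B]. Step 1 of our proof is a matrix version of their computation in which the rows on the support are kept and only the others are sampled. Rudelson and Zhou [9] also apply Maurey's method to the tail of a vector.

For one support estimate, Mansour and Saab [10] give a short derivation of the cone constraint, and the vector $\boldsymbol{u}$ of our Step 2 appears in their Gaussian width calculation. The sets in our Step 3 are those of [2, Lemma 1]. Our contribution is to combine these ideas into a proof of the full theorem that needs no sorting, blocks, or decomposition lemma.

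## III. Problem Formulation

### A. Jointly Sparse Recovery

Placing the vectors in (I.1) side by side gives $\boldsymbol{Y}=\boldsymbol{A}\boldsymbol{X}+\boldsymbol{Z}$ with $\boldsymbol{X}\in\mathbb{R}^{N\times T}$. We write $\boldsymbol{X}_{(k,\cdot)}$ for a row and $\boldsymbol{A}_{(\cdot,k)}$ for a column. For $S\subset\{1,\dots,N\}$, the matrix $\boldsymbol{X}_S$ agrees with $\boldsymbol{X}$ on the rows in $S$ and is zero elsewhere, and $\mathbf{1}_S$ is the indicator vector of $S$. Fix an integer $K\ge1$. Let $\boldsymbol{X}_K$ be a best $K$-row sparse approximation of $\boldsymbol{X}$ and let $S_0$ be its row support, so that $\boldsymbol{X}_K=\boldsymbol{X}_{S_0}$ and $|S_0|\le K$.

Given row weights $\boldsymbol{v}\in[0,1]^N$, put $\|\boldsymbol{X}\|_{2,1,\boldsymbol{v}}=\sum_k v_k\|\boldsymbol{X}_{(k,\cdot)}\|_2$. We omit $\boldsymbol{v}$ when all weights equal one. The recovery program is

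$$\min_{\boldsymbol{X}'}\ \|\boldsymbol{X}'\|_{2,1,\boldsymbol{v}}\quad\text{s.t.}\quad\|\boldsymbol{Y}-\boldsymbol{A}\boldsymbol{X}'\|_F\le\varepsilon. \tag{III.1}$$

The RIP constant $\delta_s$ is the least $\delta\ge0$ such that

$$(1-\delta)\|\boldsymbol{x}\|_2^2\le\|\boldsymbol{A}\boldsymbol{x}\|_2^2\le(1+\delta)\|\boldsymbol{x}\|_2^2 \tag{III.2}$$

for every $\boldsymbol{x}$ with at most $s$ non-zero entries.

### B. Weights from Prior Information

The prior information consists of disjoint non-empty sets $\widetilde S_1,\dots,\widetilde S_n\subset\{1,\dots,N\}$, with union $\widetilde S$, and weights $1\ge w_1\ge\dots\ge w_n\ge0$. Put $w_0=1$. An index $k$ has *level* $i$ if $k\in\widetilde S_i$, and level $0$ if $k\notin\widetilde S$. An index of level $i$ receives the weight $v_k=w_i$.

The relative sizes and accuracies of the estimates are $\rho_i=|\widetilde S_i|/K$ and $\alpha_i=|\widetilde S_i\cap S_0|/|\widetilde S_i|$. They enter the theorem through

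$$\kappa=w_n+\sum_{j=1}^n(w_{j-1}-w_j)\sqrt{1+\sum_{i=j}^n(\rho_i-2\alpha_i\rho_i)}, \tag{III.3}$$

which is called $\kappa_N$ in [1]. With $\omega=\sum_{i=1}^n w_i$, the approximation error in the theorem is

$$D=\omega\|\boldsymbol{X}-\boldsymbol{X}_K\|_{2,1}+(1-\omega)\|\boldsymbol{X}_{\widetilde S^c\cap S_0^c}\|_{2,1}-\sum_{i=1}^n\sum_{\substack{j=1\\ j\ne i}}^n w_j\|\boldsymbol{X}_{\widetilde S_i\cap S_0^c}\|_{2,1}.$$

Only rows outside $S_0$ occur in this expression. Such a row has total coefficient $1$ if its level is $0$, and $\omega-\sum_{j\ne i}w_j=w_i$ if its level is $i\ge1$. Hence

$$D=\sum_{k\notin S_0}v_k\|\boldsymbol{X}_{(k,\cdot)}\|_2. \tag{III.4}$$

## IV. Theoretical Guarantees

We first state the recovery bound. Remarks 4.1 and 4.2 compare it with the statement in [1], and the proof follows them.

**Theorem 4.1:** In the setting of Section III, suppose that $\|\boldsymbol{Z}\|_F\le\varepsilon$ and that, for some $a>0$ with $aK\in\mathbb{Z}$,

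$$\kappa^2(1+\delta_{aK})<a\,(1-\delta_{(a+1)K}). \tag{IV.1}$$

Then every minimizer $\widehat{\boldsymbol{X}}$ of (III.1) satisfies

$$\|\boldsymbol{X}-\widehat{\boldsymbol{X}}\|_F\le\frac{2}{\Delta}\,\varepsilon+\frac{2\mu}{\Delta\sqrt a}\,K^{-1/2}D, \tag{IV.2}$$

where $\lambda=\sqrt{1-\delta_{(a+1)K}}$, $\mu=\sqrt{1+\delta_{aK}}$, and $\Delta=\lambda-\kappa\mu/\sqrt a$.

**Remark 4.1:** For $\kappa>0$, condition (IV.1) is the same as

$$\delta_{aK}+\frac{a}{\kappa^2}\,\delta_{(a+1)K}<\frac{a}{\kappa^2}-1. \tag{IV.3}$$

The constants of [1, Remark 4.1] are

$$C_0'=\frac{2(1+\kappa/\sqrt a)}{\Delta},\qquad C_1'=\frac{2(\lambda+\mu)}{\Delta\sqrt a}.$$

Since $D\ge0$, (IV.2) implies their bound $C_0'\varepsilon+C_1'K^{-1/2}D$. Their further hypotheses $a>1$ and $\sum_i\rho_i(1-\alpha_i)\le a$ are not needed. Taking $T=1$ gives [2, Theorem 2].

**Remark 4.2:** We read [1, Theorem 4.1] with the following corrections, each of which restores the form of [2, Theorem 2].

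1) The weights and sums are indexed by the $n$ support estimates, and the undefined set $\widetilde S_0$ is $S_0$.
2) The term printed as $\|\boldsymbol{X}_K-\widehat{\boldsymbol{X}}\|_{2,1}$ is $\|\boldsymbol{X}_K-\boldsymbol{X}\|_{2,1}$.
3) The coefficient of $\delta_{(a+1)K}$, printed as $a/\kappa$, is $a/\kappa^2$, as in (IV.3).

The first is a matter of notation. Section V shows that the statement is false if either of the other two is omitted. The assumption $\|\boldsymbol{Z}\|_F\le\varepsilon$ is implicit in [1].

**Proof of Theorem 4.1:** Put $m=aK$ and

$$\boldsymbol{H}=\widehat{\boldsymbol{X}}-\boldsymbol{X},\qquad h_k=\|\boldsymbol{H}_{(k,\cdot)}\|_2,\qquad L=\sum_{k\notin S_0}h_k.$$

Both $\boldsymbol{X}$ and $\widehat{\boldsymbol{X}}$ are feasible, so $\|\boldsymbol{A}\boldsymbol{H}\|_F\le2\varepsilon$. By (III.2), every column of $\boldsymbol{A}$ has norm at most $\mu$. Summing (III.2) over the columns of a matrix $\boldsymbol{W}$ with at most $K+m$ non-zero rows gives $\lambda\|\boldsymbol{W}\|_F\le\|\boldsymbol{A}\boldsymbol{W}\|_F$.

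*Step 1: Sampling.* We claim that

$$\lambda\|\boldsymbol{H}\|_F\le2\varepsilon+\frac{\mu L}{\sqrt m}. \tag{IV.4}$$

If $L=0$, take $\boldsymbol{W}=\boldsymbol{H}$ above. Otherwise, draw $k\notin S_0$ with probability $h_k/L$ and set $\boldsymbol{R}=(L/h_k)\boldsymbol{H}_{\{k\}}$. Then $\mathbb{E}\boldsymbol{R}=\boldsymbol{H}_{S_0^c}$ and $\|\boldsymbol{A}\boldsymbol{R}\|_F=L\|\boldsymbol{A}_{(\cdot,k)}\|_2\le\mu L$. For independent copies $\boldsymbol{R}_1,\dots,\boldsymbol{R}_m$ of $\boldsymbol{R}$, the matrix

$$\boldsymbol{W}=\boldsymbol{H}_{S_0}+\frac1m(\boldsymbol{R}_1+\dots+\boldsymbol{R}_m)$$

has mean $\boldsymbol{H}$ and at most $K+m$ non-zero rows. By Jensen's inequality and independence,

$$\lambda^2\|\boldsymbol{H}\|_F^2\le\lambda^2\,\mathbb{E}\|\boldsymbol{W}\|_F^2\le\mathbb{E}\|\boldsymbol{A}\boldsymbol{W}\|_F^2=\|\boldsymbol{A}\boldsymbol{H}\|_F^2+\frac{\mathbb{E}\|\boldsymbol{A}\boldsymbol{R}\|_F^2-\|\mathbb{E}\boldsymbol{A}\boldsymbol{R}\|_F^2}{m}\le4\varepsilon^2+\frac{\mu^2L^2}{m}.$$

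Taking square roots gives (IV.4).

*Step 2: Optimality.* Let $u_k=v_k$ for $k\in S_0$ and $u_k=1-v_k$ for $k\notin S_0$. The minimality of $\widehat{\boldsymbol{X}}$, the triangle inequality in each row, and (III.4) give

$$0\ge\|\boldsymbol{X}+\boldsymbol{H}\|_{2,1,\boldsymbol{v}}-\|\boldsymbol{X}\|_{2,1,\boldsymbol{v}}\ge\sum_{k\notin S_0}v_kh_k-\sum_{k\in S_0}v_kh_k-2D=L-\sum_{k=1}^Nu_kh_k-2D.$$

By Cauchy–Schwarz,

$$L\le\|\boldsymbol{u}\|_2\,\|\boldsymbol{H}\|_F+2D. \tag{IV.5}$$

*Step 3: The norm of $\boldsymbol{u}$.* Let $E_j$ be the symmetric difference of $S_0$ and $\widetilde S_j\cup\dots\cup\widetilde S_n$. Then

$$\boldsymbol{u}=w_n\mathbf{1}_{S_0}+\sum_{j=1}^n(w_{j-1}-w_j)\mathbf{1}_{E_j}. \tag{IV.6}$$

Indeed, let $k$ have level $i$. If $k\in S_0$, then $k\in E_j$ exactly when $j>i$, and the right side telescopes to $w_i$. If $k\notin S_0$, then $k\in E_j$ exactly when $j\le i$, and it telescopes to $1-w_i$. Since $|E_j|=|S_0|+K\sum_{i=j}^n(\rho_i-2\alpha_i\rho_i)$ and $|S_0|\le K$, the triangle inequality in (IV.6) gives $\|\boldsymbol{u}\|_2\le\kappa\sqrt K$.

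Substituting (IV.5) into (IV.4) now yields

$$\lambda\|\boldsymbol{H}\|_F\le2\varepsilon+\frac{\kappa\mu}{\sqrt a}\|\boldsymbol{H}\|_F+\frac{2\mu D}{\sqrt{aK}}.$$

By (IV.1), $\Delta>0$, and (IV.2) follows. $\blacksquare$

**Remark 4.3:** In the block argument, the RIP bounds the error on $S_0$ together with the first block. The error on each $E_j$ must then be compared with the error on that set, which is the role of the hypothesis $\sum_i\rho_i(1-\alpha_i)\le a$. The tail must also be added back at the end. Inequality (IV.4) bounds all of $\boldsymbol{H}$, so both steps disappear.

**Remark 4.4:** The proof uses $\mu$ only to bound the column norms of $\boldsymbol{A}$, and $\kappa$ only to bound $\gamma=\|\boldsymbol{u}\|_2/\sqrt K$. We may therefore replace $\mu$ by the largest column norm and $\kappa$ by $\gamma$ in (IV.2), and replace (IV.1) by the requirement that $\delta_{(a+1)K}<1$ and the resulting $\Delta$ be positive. This version does not need Step 3. When $|S_0|=K$, summing $u_k^2$ level by level gives

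$$\gamma^2=1-\sum_{i=1}^n\rho_i\alpha_i^2+\sum_{i=1}^n\rho_i\,(w_i-1+\alpha_i)^2.$$

For $n=1$, this is the quantity that leads to the choice $w_1=1-\alpha_1$ in [10].

## V. Examples

The following examples justify corrections 2) and 3) of Remark 4.2. They play no part in the proof. In both, $N=13$, $T=n=1$, $a=2$, and $\varepsilon=0$. The rows of $\boldsymbol{A}\in\mathbb{R}^{12\times13}$ form an orthonormal basis of $\boldsymbol{g}^\perp$ for a vector $\boldsymbol{g}$ specified below. Thus

$$\|\boldsymbol{A}\boldsymbol{x}\|_2^2=\|\boldsymbol{x}\|_2^2-\frac{\langle\boldsymbol{g},\boldsymbol{x}\rangle^2}{\|\boldsymbol{g}\|_2^2},$$

so $\delta_s$ is the sum of the $s$ largest numbers $g_k^2/\|\boldsymbol{g}\|_2^2$. The feasible points of (III.1) are $\boldsymbol{X}-t\boldsymbol{g}$ with $t\in\mathbb{R}$. Both examples have $\alpha_1=1$, so the hypothesis $\rho_1(1-\alpha_1)\le a$ holds. We write $\boldsymbol{e}_k$ for the standard basis vectors.

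In the first example, take $K=1$, $\boldsymbol{g}=(0,1,\dots,1)^\top$, $\boldsymbol{X}=2\boldsymbol{e}_1+\boldsymbol{g}$, $\widetilde S_1=\{1\}$, and $w_1=1$. Then $\kappa=\omega=1$ and $\delta_2+2\delta_3=2/3<1$, so the printed and corrected RIP conditions both hold. The objective is $2+12|1-t|$, whence $\widehat{\boldsymbol{X}}=2\boldsymbol{e}_1=\boldsymbol{X}_K\ne\boldsymbol{X}$. Without correction 2), the error bound would be zero.

In the second example, take $K=4$, $\boldsymbol{g}=(10,1,\dots,1)^\top$, $\boldsymbol{X}=\boldsymbol{e}_1+\dots+\boldsymbol{e}_4$, $\widetilde S_1=\{2,3,4\}$, and $w_1=0$. Then $\kappa=1/2$ and $\omega=D=0$. Without correction 3), the RIP condition reads $\delta_8+4\delta_{12}<7$, which holds because $\delta_8\le\delta_{12}<1$. The error bound would again be zero, whatever the constants. However, the objective $|1-10t|+9|t|$ is minimized only at $t=1/10$, so $\widehat{\boldsymbol{X}}\ne\boldsymbol{X}$.

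## VI. Conclusion

For weights in $[0,1]$ and bounded noise, we proved the corrected recovery guarantee of [1] under the RIP condition (IV.1). The matrix enters through one variance computation, and the prior information enters the recovery condition through the norm of one vector. The argument removes two hypotheses and does not increase either constant. We have not addressed whether it can be adapted to the RIP condition of [5].
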